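\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\kh}{\mathbf{k}}
\newcommand{\eone}{\mathbf{e}_{1}}
\newcommand{\etwo}{\mathbf{e}_{2}}
\newcommand{\leD}{\preceq_{\mathbb{D}}}
\newcommand{\PD}{\mathcal{P}_{\mathbb{D}}}
\newcommand{\Neg}{\mathcal{N}}
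\newcommand{\Yager}{\mathcal{Y}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\Lip}{Lip}

\title{\textbf{On Nearly Involutive Generated Negators of Hyperbolic-Valued Probability Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generated negators of hyperbolic-valued probability distributions on $n\ge3$ outcomes fail the law of double negation. We determine how nearly they can satisfy it. For every $\delta>0$ we construct a continuous generator whose double negation is within total variation distance $\delta$ of the identity on all distributions. The cost of this accuracy is measured by the height of the generator, the largest component of the ratio between its values at $0$ and at $1/(n-1)$. For $n=3$ and $\delta\le1/2$, the least height is exactly $2(1-\delta)/\delta$. For $n\ge4$ and $\delta$ below an absolute constant, both the least height and the least Lipschitz constant of the negator are $n^{\Theta(1/\delta)}$, with absolute constants in the exponent. The lower bounds hold for every admissible hyperbolic generator that achieves accuracy $\delta$ on all three mass strata, with no continuity or separability assumption. The same results hold for real-valued distributions.
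\end{abstract}

\noindent\textbf{Mathematics Subject Classification 2020:} 39B82; 39B12; 60A05; 03B52; 30G35.

\section{Introduction}

The hyperbolic numbers form a commutative real algebra that splits into two copies of the real line and is partially ordered by this splitting \cite{Sobczyk1995}. Alpay, Luna-Elizarrar\'as and Shapiro \cite{Alpay2017} showed that Kolmogorov's axioms make sense with values in this algebra. On a finite frame, a hyperbolic-valued distribution has two real components. Each is a probability vector or zero, and at least one is non-zero.

Negation of a finite probability distribution was proposed by Yager \cite{Yager2015}. Batyrshin et al.\ \cite{Batyrshin2021a} obtained further negators by applying a non-increasing function, the generator, to each probability and normalizing the result. The loss of information under linear negators was studied by Klein \cite{Klein2022} and by Bruno and Vaccaro \cite{Bruno2026}. Bory-Reyes, Molina-Fernandez and Sigarreta-Almira \cite{BMS2026} extended generated negators to the hyperbolic setting and found conditions under which every distribution majorizes its negation. Their sequel \cite{MBS2026} treats fixed points and derives convergence to the uniform distribution from Lipschitz conditions on the generator.

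A logical negation is usually expected to be involutive, so that negating twice restores the original information. Batyrshin \cite{Batyrshin2021b} showed that, for $n\ge3$, this fails whenever each negated probability depends only on the corresponding original probability. He also constructed an involutive negator that uses the largest and smallest entries of the distribution. The closest earlier results to ours are \cite[Theorem~4.2 and Corollary~4.3]{BMS2026}, which locate an obstruction for generated negators at the vertices of the simplex. In particular, for $n>2$, an admissible generator $\Phi$ with $\Phi(1)=0$ and $\Phi(1/(n-1))\ne0$ never gives an involution. These statements do not bound the error of double negation from below, and we know of no earlier work on the smallest error that a generated negator can have.

Our goal is to find how far this obstruction can be strengthened. Call the largest total variation error of double negation the \emph{defect}, and call the largest component of $\Phi(0)/\Phi(1/(n-1))$ the \emph{height} of $\Phi$. We first show that there is no uniform gap. Continuous generators satisfying both hypotheses of the corollary just quoted have arbitrarily small defect. We then estimate the least height $K_n(\delta)$ compatible with defect at most $\delta$, and prove that
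\[
K_3(\delta)=\frac{2(1-\delta)}{\delta}\quad\left(0<\delta\le\tfrac12\right),
\qquad
n^{c/\delta}\le K_n(\delta)\le 2n^{1/\delta}\quad(n\ge4,\ 0<\delta\le\delta_0),
\]
where $c$ and $\delta_0$ are positive absolute constants. The vertex argument, made quantitative, gives $K_n(\delta)\ge(n-1)(1-\delta)/\delta$. It is therefore exactly optimal for three outcomes, and exponentially far from optimal for four or more.

The stronger obstruction can also be seen in the negator itself. If $n\ge4$ and a generated negator has defect at most $\delta\le\delta_0$, then some two distributions at distance at most $n^{-c/\delta}$ have negations at distance at least $4/5$. For $n=3$, a Lipschitz constant of $8/\delta$ suffices.

Both constructions start from the normalized reciprocal, the classical involution of the open simplex that serves as the inverse for Aitchison's perturbation operation \cite{Aitchison1986}. The function $1/t$ is not a generator because it is infinite at $0$. The lower bound begins with a stability result, in the spirit of Hyers \cite{Hyers1941}, which shows that a nearly involutive generator must be close to a multiple of $1/t$ on an interval below $1/n$. Its last step adapts the familiar proof that an increasing involution is the identity \cite{Kuczma1968}. We then show that, when two outcomes can be negligible while two others are not, each large value of such a generator forces a larger one, and that this process can stop only after many steps.

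The paper is arranged as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:defect} introduces the defect and the height and quantifies the vertex obstruction. Section~\ref{sec:upper} contains the two constructions. Section~\ref{sec:lower} proves the stability result and the exponential lower bound.

\section{Hyperbolic-valued distributions and generated negators}
\label{sec:prelim}

We recall the notions from \cite{BMS2026} that we need and relate them to their real counterparts. Throughout, $n\ge3$ and logarithms are natural.

\subsection{Hyperbolic numbers and distributions}

Let $\D=\{a+\kh b\mid a,b\in\R\}$ with $\kh^2=1$, and put $\eone=(1+\kh)/2$ and $\etwo=(1-\kh)/2$. Each $z\in\D$ is uniquely $z^{(1)}\eone+z^{(2)}\etwo$ with real coefficients, and a real number $t$ is identified with $t\eone+t\etwo$. We write $z\leD w$ when $z^{(\ell)}\le w^{(\ell)}$ for $\ell=1,2$. The cone $\D^+$ and the interval $[0,1]_\D$ refer to this order.

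The set $\PD(n)$ of hyperbolic-valued probability distributions consists of the tuples $P=(p_1,\ldots,p_n)\in[0,1]_\D^n$ whose mass $s(P)=\sum_jp_j$ is $1$, $\eone$ or $\etwo$. These three values define the mass strata. The component $P^{(\ell)}=(p_1^{(\ell)},\ldots,p_n^{(\ell)})$ is \emph{active} if it belongs to the real probability simplex $\Delta_n$. Otherwise it is zero.

\subsection{Generated negators}

A \emph{hyperbolic negator} is a mass-preserving map $\Neg:\PD(n)\to\PD(n)$ such that $p_i\leD p_j$ implies $\Neg(P)_j\leD\Neg(P)_i$. Such a map sends equal entries to equal entries.

\begin{definition}
A map $\Phi=\Phi^{(1)}\eone+\Phi^{(2)}\etwo:[0,1]_\D\to\D^+$ is an \emph{admissible generator} if it reverses $\leD$ and $\sum_i\Phi^{(\ell)}(p_i)>0$ whenever $P\in\PD(n)$ and $P^{(\ell)}$ is active. The negator $\Neg_\Phi$ that it generates is zero on inactive components, and on active ones it is given by
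\[
\Neg_\Phi(P)_j^{(\ell)}=\frac{\Phi^{(\ell)}(p_j)}{\sum_{i}\Phi^{(\ell)}(p_i)}.
\]
\end{definition}

For instance, $\Phi(z)=1-z$ generates the Yager negator $\Yager(P)_j=(s(P)-p_j)/(n-1)$.

A \emph{real generator} is a non-increasing function $\varphi:[0,1]\to[0,\infty)$ with $\varphi(1/n)>0$. Since every $p\in\Delta_n$ has an entry not exceeding $1/n$, the formula $N_\varphi(p)_j=\varphi(p_j)/\sum_i\varphi(p_i)$ defines a map of $\Delta_n$ into itself. The \emph{lift} of $\varphi$ is the admissible generator $\varphi(z^{(1)})\eone+\varphi(z^{(2)})\etwo$, whose negator applies $N_\varphi$ to each active component.

In the other direction, the \emph{trace} of an admissible generator $\Phi$ is $\varphi(t)=\Phi^{(1)}(t\eone)$. Admissibility at $(\eone/n,\ldots,\eone/n)$ shows that it is a real generator, and
\begin{equation}\label{eq:trace}
\Neg_\Phi(p\,\eone)=N_\varphi(p)\,\eone,\qquad p\in\Delta_n.
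\end{equation}

For estimates that are uniform in $n$, it is convenient to multiply all probabilities by $n$. Write $\avg{v}=\frac1n\sum_jv_j$ and $\Sigma_n=\{x\in[0,n]^n\mid\avg{x}=1\}$. The \emph{scaled form} of a real generator $\varphi$ is the non-increasing function
\[
f(t)=\frac{\varphi(t/n)}{\varphi(1/n)},\qquad 0\le t\le n,
\]
which satisfies $f(1)=1$. In the coordinates $x=np$, the map $N_\varphi$ becomes
\begin{equation}\label{eq:T}
T:\Sigma_n\to\Sigma_n,\qquad T(x)_j=\frac{f(x_j)}{Z(x)},\qquad Z(x)=\frac1n\sum_{i=1}^nf(x_i).
\end{equation}

\section{Involution defect and the vertex obstruction}
\label{sec:defect}

We measure errors by the total variation distance $d(p,q)=\frac12\sum_j|p_j-q_j|$. In scaled coordinates it reads
\[
d(x,x')=\tfrac12\avg{|x-x'|}=\avg{(x-x')_+},\qquad x,x'\in\Sigma_n.
\]
For $P,Q\in\PD(n)$ of equal mass, let $d(P,Q)=\max_\ell d(P^{(\ell)},Q^{(\ell)})$. This is half the largest component of the hyperbolic $\ell^1$ metric of \cite{MBS2026}. We denote by $\Lip(\Neg)\in[0,\infty]$ the Lipschitz constant of $\Neg$ for $d$, taken over pairs of equal mass.

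\begin{definition}
The \emph{defect} of a hyperbolic negator $\Neg$ and the \emph{height} of an admissible generator $\Phi$ are
\[
\dft(\Neg)=\sup_{P\in\PD(n)}d\bigl(\Neg^2(P),P\bigr),
\qquad
K(\Phi)=\max_{\ell=1,2}\frac{\Phi^{(\ell)}(0)}{\Phi^{(\ell)}\bigl(1/(n-1)\bigr)}\in[1,\infty].
\]
For $\delta>0$, we let $K_n(\delta)$ and $L_n(\delta)$ be the infima of $K(\Phi)$ and of $\Lip(\Neg_\Phi)$, respectively, over all admissible generators with $\dft(\Neg_\Phi)\le\delta$.
\end{definition}

The defect, height and Lipschitz constant are defined in the same way in the real case, and lifting does not change them. If $\varphi$ is the trace of $\Phi$, then \eqref{eq:trace} and the relation $\eone/n\leD1/(n-1)$ give
\begin{equation}\label{eq:reduction}
\dft(N_\varphi)\le\dft(\Neg_\Phi),\qquad
\Lip(N_\varphi)\le\Lip(\Neg_\Phi),\qquad
\frac{\varphi(0)}{\varphi(1/n)}\le K(\Phi).
\end{equation}

The next proposition is a quantitative form of the argument of \cite[Theorem~4.2]{BMS2026}. It explains our choice of the height as a parameter.

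\begin{proposition}\label{prop:vertex}
Let $n\ge3$, and let $\Phi$ be an admissible generator. Then $\Neg_\Phi$ is not involutive, and
\[
\dft(\Neg_\Phi)\ge\frac{n-1}{K(\Phi)+n-1}.
\]
\end{proposition}

\begin{proof}
For the inequality we may assume that $K=K(\Phi)$ is finite. Let $V=(1,0,\ldots,0)$. Then $\Neg_\Phi(V)=(\alpha,\beta,\ldots,\beta)$ with $\beta\leD1/(n-1)$, and $\Neg_\Phi^2(V)=(r_1,r_2,\ldots,r_2)$. In each component,
\[
\frac{r_1^{(\ell)}}{r_2^{(\ell)}}=\frac{\Phi^{(\ell)}(\alpha)}{\Phi^{(\ell)}(\beta)}\le K.
\]
Hence $1\le(K+n-1)r_2^{(\ell)}$. The distance from $V$ in this component is $(n-1)r_2^{(\ell)}$, which proves the inequality.

Now let $\varphi$ be the trace of $\Phi$. If $\varphi(1/(n-1))>0$, the inequality applied to the lift of $\varphi$ gives $\dft(N_\varphi)>0$. Otherwise $N_\varphi$ sends all the distributions $(t,\frac{1-t}{n-1},\ldots,\frac{1-t}{n-1})$ with $1/(n-1)\le t\le1$ to the same point, so it is not injective. In both cases, $\Neg_\Phi$ is not involutive by \eqref{eq:trace}.
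\end{proof}

The negators for which entropy increase is proved in \cite[Section~5]{BMS2026} are far from involutive, because of their majorization property alone.

\begin{proposition}\label{prop:maj}
Let $n\ge3$, and let $\Neg$ be a hyperbolic negator such that $P^{(\ell)}$ majorizes $\Neg(P)^{(\ell)}$ for all $P$ and $\ell$. Then
\[
\dft(\Neg)\ge\frac{n-2}{n-1}=\dft(\Yager).
\]
\end{proposition}

\begin{proof}
With $V$ as above, $\Neg(V)=(\alpha,\beta,\ldots,\beta)$ and $\alpha\leD\beta\leD1/(n-1)$. By majorization, no entry of a component of $\Neg^2(V)$ exceeds $1/(n-1)$. Thus $d(\Neg^2(V),V)\ge1-1/(n-1)$.

On an active component $p$, the map $\Yager^2$ adds $(1-(n-1)^{-2})(u-p)$, where $u$ is uniform. The maximum of $d(p,u)$ is $1-1/n$, and the value of $\dft(\Yager)$ follows.
\end{proof}

\section{Nearly involutive generated negators}
\label{sec:upper}

We now construct generators of small defect. They are lifts of continuous real generators, they vanish at $1$, and they have finite height. Thus they satisfy the hypotheses of \cite[Corollary~4.3]{BMS2026}.

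We use the following observation to bound their Lipschitz constants. If a real generator $\varphi$ is continuous and piecewise $C^1$, then
\begin{equation}\label{eq:lip}
|\varphi'|\le\Lambda\max\{\varphi,\varphi(1/n)\}
\quad\Longrightarrow\quad
\Lip(N_\varphi)\le2\Lambda.
\end{equation}
Indeed, along a segment in $\Delta_n$ put $w_j=\varphi(p_j)$, $S=\sum_jw_j$ and $q=w/S$. Then $S\ge\max\{w_j,\varphi(1/n)\}$ for every $j$, so $\|\dot q\|_1\le2\|\dot w\|_1/S\le2\Lambda\|\dot p\|_1$.

\subsection{Three outcomes}

For three outcomes, a truncated reciprocal attains equality in Proposition~\ref{prop:vertex}.

\begin{theorem}\label{thm:three}
Let $n=3$, $K\ge2$ and $\tau=1/(2K)$. Let $\Phi$ be the lift of
\[
\varphi(t)=\frac{\min\{1,(1-t)/\tau\}}{\max\{t,\tau\}}.
\]
Then $K(\Phi)=K$, $\dft(\Neg_\Phi)=2/(K+2)$ and $\Lip(\Neg_\Phi)\le4K$.
\end{theorem}

\begin{proof}
We have $\tau\le1/4$, $\varphi(0)=2K$, $\varphi(1/3)=3$ and $\varphi(1/2)=2$, so the height is $K$. The hypothesis of \eqref{eq:lip} holds with $\Lambda=1/\tau$, which gives the Lipschitz bound. Put
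\[
\delta=\frac{2}{K+2}=\frac{4\tau}{1+4\tau}\ge2\tau.
\]
Let $p\in\Delta_3$ with $p_1\ge p_2\ge p_3$, and let $q=N_\varphi(p)$ and $r=N_\varphi(q)$. By Proposition~\ref{prop:vertex}, it suffices to prove that $d(r,p)\le\delta$.

Suppose first that $p_2\le\tau$. Put $\sigma=p_2+p_3\le1/2$ and $w=\varphi(1-\sigma)\le\min\{2,2\sigma/\tau\}$. Then $q=(\tau w,1,1)/(2+\tau w)$, so $q_1\le\tau$ and $q_2=q_3\in[2/5,1/2]$. Hence $r$ is proportional to $(1/\tau,\,2+\tau w,\,2+\tau w)$, and
\[
r_2+r_3=\frac{4\tau+2\tau^2w}{1+4\tau+2\tau^2w}\in[\delta,\ \delta+2\tau^2w].
\]
In particular $r_2=r_3\ge\tau\ge p_2\ge p_3$. Therefore
\[
d(r,p)=r_2+r_3-\sigma\le\delta+4\tau\sigma-\sigma\le\delta.
\]

Suppose now that $p_2>\tau$, so that $p_1<1-\tau$. Put $m=\max\{p_3,\tau\}\le p_2$ and $S=1/p_1+1/p_2+1/m$. Then $q=(1/p_1,1/p_2,1/m)/S$. Since $p_2S\le2+1/(2\tau)\le1/\tau$, we have $q_3\ge q_2\ge\tau$, and no entry of $q$ exceeds $1-\tau$. It follows that
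\[
r=\frac{(v,p_2,m)}{v+p_2+m},\qquad v=\min\left\{p_1,\frac1{\tau S}\right\}.
\]
If $v+p_2+m\ge1$, then $r_1\le p_1$ and $r_2\le p_2$, so $d(r,p)\le m-p_3\le\tau\le\delta$.

If $v+p_2+m<1$, then $v=1/(\tau S)$, $r_2\ge p_2$ and $r_3\ge p_3$. Moreover,
\[
\begin{aligned}
\frac1{r_1}=1+\tau S(p_2+m)
&=1+\frac{\tau p_2}{p_1}+\frac{\tau p_2}{m}+\tau\left(2+\frac m{p_1}+\frac m{p_2}\right)\\
&\le1+\frac{p_2(\tau+p_1)}{p_1}+4\tau\le\frac1{p_1}+4\tau.
\end{aligned}
\]
Thus $d(r,p)=p_1-r_1\le4\tau p_1^2/(1+4\tau p_1)\le\delta$.
\end{proof}

\subsection{Four or more outcomes}

With one more outcome, the same generator fails however small $\tau$ is.

\begin{example}\label{ex:four}
Let $n=4$, let $\varphi$ be as in Theorem~\ref{thm:three}, and take $p=(3/4,1/4,0,0)$. As $\tau\to0$, the entries of $N_\varphi(p)$ are asymptotic to $2\tau/3$, $2\tau$, $1/2$ and $1/2$. The two zeros of $p$ make the normalizing sum about $2\varphi(0)$, and this pushes the first entry into the interval where $\varphi$ is constant. As a result,
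\[
N_\varphi^2(p)\longrightarrow(2/3,1/3,0,0),
\]
which is at distance $1/12$ from $p$.
\end{example}

To repair this, we let the generator grow slightly more slowly than the reciprocal below $1/n$ and use the inverse exponent above $1/n$. The truncation can then be placed so that it does not affect the second negation.

\begin{theorem}\label{thm:upper}
Let $n\ge4$ and $0<\delta\le1/4$. There is a continuous real generator whose lift $\Phi$ satisfies
\[
\Phi(1)=0,\qquad \dft(\Neg_\Phi)\le\delta,\qquad K(\Phi)\le2n^{1/\delta},\qquad\Lip(\Neg_\Phi)\le n^{2/\delta}.
\]
\end{theorem}

\begin{proof}
Put $\rho=1-\delta\ge3/4$ and $\tau=n^{-1/(\rho\delta)}$. Note that
\begin{equation}\label{eq:tau}
\tau\le\tau^{\rho^2}=n^{1-1/\delta}\le2^{-1/\delta}\le\delta/4.
\end{equation}
We work in scaled coordinates. Write $\tilde t=\max\{t,\tau\}$ and define, on $[0,n]$,
\[
f_0(t)=\min\bigl\{\tilde t^{\,-\rho},\,\tilde t^{\,-1/\rho}\bigr\},
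\qquad
f(t)=f_0(t)\min\left\{1,\frac{n-t}{\tau}\right\}.
\]
The generator is $\varphi(t)=f(nt)$. It vanishes at $1$, and its height is $n^{1/\delta}(n/(n-1))^{1/\rho}\le2n^{1/\delta}$. Since $|f'|\le(2/\tau)\max\{f,1\}$, implication \eqref{eq:lip} gives
\[
\Lip(N_\varphi)\le4n/\tau\le n^{2+4/(3\delta)}\le n^{2/\delta}.
\]

Let $T_0$ and $T$ be the maps \eqref{eq:T} associated with $f_0$ and $f$. We first bound the defect of $T_0$. Fix $x\in\Sigma_n$, let $Z$ be the mean of the numbers $f_0(x_j)$, and let $y=T_0(x)$. Every entry of $y$ satisfies
\begin{equation}\label{eq:ytau}
y_j\ge\frac{f_0(n)}{f_0(0)}=n^{-1/\rho-1/\delta}=\tau.
\end{equation}
Consequently,
\begin{equation}\label{eq:second}
f_0(y_j)=
\begin{cases}
\min\bigl\{Z^{\rho}\,\tilde x_j^{\,\rho^2},\ Z^{1/\rho}\,\tilde x_j\bigr\},& x_j\le1,\\[3pt]
\min\bigl\{Z^{\rho}\,x_j,\ Z^{1/\rho}\,x_j^{1/\rho^2}\bigr\},& x_j\ge1.
\end{cases}
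\end{equation}
We shall write $T_0(y)=v/\avg v$ with $v_j\ge x_j$ for all $j$. Then $T_0(y)_j\ge x_j/\avg v$, and so
\[
d(T_0^2(x),x)\le1-\frac1{\avg v}\le\log\avg v.
\]
It is therefore enough to obtain $\log\avg v\le\delta$.

If $Z\ge1$, take $v_j=Z^{-\rho}f_0(y_j)$. By \eqref{eq:second}, $v_j=x_j$ when $x_j\ge1$, and $\tilde x_j\le v_j\le\tilde x_j^{\,\rho^2}$ when $x_j\le1$. For $0<t\le1$, convexity of $a\mapsto t^a$ on $[1/2,1]$ gives
\[
t^{\rho^2}-t\le2(1-\rho^2)(\sqrt t-t)\le\frac{1-\rho^2}{2}\le\delta.
\]
Using this when $\tau\le x_j\le1$ and \eqref{eq:tau} when $x_j<\tau$, we get $0\le v_j-x_j\le\delta$ for all $j$. Hence $\log\avg v\le\delta$.

If $Z<1$, take $v_j=Z^{-1/\rho}f_0(y_j)$, and put $\beta=1/\rho-\rho\le7\delta/3$. By \eqref{eq:second}, $\tilde x_j\le v_j\le Z^{-\beta}\tilde x_j$ for all $j$. We claim that $f_0(t)\ge\frac34(2-t)$ on $[0,n]$. For $t\le1$, this follows from $\tilde t^{\,-\rho}\ge1+\frac34(1-\tilde t)$ and $\tau\le1/3$. For $1\le t\le2$, it follows from $t^{4/3}(2-t)\le t^{1/3}<4/3$. For $t\ge2$, it is trivial. Averaging gives $Z\ge3/4$, and therefore
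\[
\log\avg v\le\beta\log\tfrac43+\log(1+\tau)\le\tfrac34\delta+\tfrac14\delta=\delta.
\]

It remains to pass from $T_0$ to $T$. The two maps agree on vectors with no entry above $n-\tau$, and by \eqref{eq:ytau} every value of $T_0$ is such a vector. Thus $T^2(x)=T_0^2(x)$ unless some entry of $x$, say $x_1$, exceeds $n-\tau$. In that case the other entries are below $\tau$, so $T(x)=(y_1,y_2,\ldots,y_2)$ with $1\le y_2\le4/3$ and $y_1\le\tau y_2\le2\tau$. Hence $f(y_2)\le1$ and $f(y_1)\ge\frac12n^{1/\delta}$. By \eqref{eq:tau}, the distance from $T^2(x)$ to $(n,0,\ldots,0)$ is at most $2n^{1-1/\delta}\le\delta/2$, and the distance from $x$ to the same point is at most $\tau\le\delta/4$. Again $d(T^2(x),x)\le\delta$.
\end{proof}

\section{Rigidity and the exponential lower bound}
\label{sec:lower}

We now show that the exponential cost in Theorem~\ref{thm:upper} cannot be avoided. Until Theorem~\ref{thm:lower}, we fix $n\ge4$, $\delta>0$ and a real generator of defect at most $\delta$, with scaled form $f$ and map $T$. No continuity is assumed. We put $k=\lfloor n/4\rfloor$, so that $4\le n/k\le7$.

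The hypothesis on the defect is used only as follows. Suppose that $x\in\Sigma_n$ has a block of $m$ entries equal to $a$. Put $Z=Z(x)$ and $W=Z(T(x))$. On this block $T^2(x)$ has the constant value $f(f(a)/Z)/W$, so
\begin{equation}\label{eq:block0}
\left|\frac{f(f(a)/Z)}{W}-a\right|\le\frac{n\delta}{m}.
\end{equation}
We call $ma/n$ the \emph{weight} of the block, and we write $u=v\,e^{\pm\varepsilon}$ for $|\log(u/v)|\le\varepsilon$. If the weight is at least $\mu$, where $\mu\ge2\delta$, then \eqref{eq:block0} yields
\begin{equation}\label{eq:block}
f\bigl(f(a)/Z\bigr)=Wa\,e^{\pm2\delta/\mu}.
\end{equation}

Given $a_1,\ldots,a_s\in[0,1]$ and $m_1+\cdots+m_s<n$, we denote by
\[
[m_1\times a_1,\ldots,m_s\times a_s]
\]
the vector in $\Sigma_n$ that has $m_i$ entries equal to $a_i$ for each $i$, followed by a last block of equal entries. The value on the last block is determined by the mean, and it is at least $1$.

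\subsection{Rigidity of the reciprocal}

We begin with a rough estimate of the growth of $f$ toward the origin.

\begin{lemma}\label{lem:growth}
If $70\delta\le t\le1/20$, then $f(t)\ge\frac98f(20t)$.
\end{lemma}

\begin{proof}
Note that $\delta<1/10$. We first show that
\begin{equation}\label{eq:crude}
f(2/3)\le10f(3/2).
\end{equation}
Let $\theta=\lfloor n/2\rfloor/n\in[2/5,1/2]$. Consider the vector with $\theta n$ entries equal to $3/2$ and the others equal to $b=(1-3\theta/2)/(1-\theta)\in[1/2,2/3]$. If \eqref{eq:crude} fails, then $f(b)>10f(3/2)$, and so $\frac12f(b)\le Z\le0.64f(b)$. Hence $f(b)/Z>3/2$ and $f(3/2)/Z<1/5<b$. By monotonicity,
\[
f\bigl(f(3/2)/Z\bigr)\ge f(b)>10f(3/2)\ge10f\bigl(f(b)/Z\bigr).
\]
By \eqref{eq:block0}, the left side is at most $(\frac32+\frac52\delta)W\le\frac74W$, while the right side is at least $10(\frac12-2\delta)W\ge3W$. This contradiction proves \eqref{eq:crude}.

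Now take $x=[k\times t,\,(n-k-1)\times20t]$. Both displayed blocks have weight at least $t/7\ge10\delta$, so \eqref{eq:block0} gives
\[
\frac{f(f(20t)/Z)}{f(f(t)/Z)}\ge20\cdot\frac{0.9}{1.1}>10.
\]
Also $\frac34f(20t)\le Z\le f(t)$. If $f(t)<\frac98f(20t)$, then both $f(20t)/Z$ and $f(t)/Z$ lie in $[8/9,3/2]$, and the last display contradicts \eqref{eq:crude}.
\end{proof}

This growth lets us steer the normalizing factor $Z$ across a prescribed value. That is enough to identify the generator, with an error linear in $\delta$.

\begin{proposition}\label{prop:rigid}
There is an absolute constant $A$ such that
\[
\bigl|\log\bigl(bf(b)\bigr)\bigr|\le\frac{A\delta}{b}
\qquad\text{whenever}\quad A\delta\le b\le1.
\]
\end{proposition}

\begin{proof}
Take $A=70\cdot20^{17}$. Put $t_0=20^{-17}b\ge70\delta$ and $\varepsilon=14\delta/t_0$, so that $5\varepsilon=A\delta/b$. Seventeen applications of Lemma~\ref{lem:growth} give $f(t_0)\ge(9/8)^{17}f(b)\ge7f(b)$.

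For $t\in[t_0,b]$, let $x(t)=[k\times1,\,k\times b,\,k\times t]$. All four blocks have weight at least $t_0/7$, so \eqref{eq:block} holds on each of them with error $e^{\pm\varepsilon}$. We have $Z(x(b))\le f(b)$, because no entry of $x(b)$ is below $b$. We also have $Z(x(t_0))\ge f(t_0)/7\ge f(b)$.

Thus the sets $\{t\mid Z(x(t))\le f(b)\}$ and $\{t\mid Z(x(t))\ge f(b)\}$ are non-empty and cover $[t_0,b]$, so their closures meet. We can therefore choose $x=x(t)$ and $x'=x(t')$, with normalizing factors $Z,W$ and $Z',W'$, such that
\[
Z\le f(b)\le Z',\qquad x_j=x_j'\,e^{\pm\varepsilon}\quad\text{for all }j.
\]
Since $T(x)$ and $T(x')$ have the same mean, $T(x)_j\le T(x')_j$ for some $j$. For this index,
\[
Wx_je^{\varepsilon}\ge f(T(x)_j)\ge f(T(x')_j)\ge W'x_j'e^{-\varepsilon},
\]
and so $W'\le We^{3\varepsilon}$. Each $a\in\{1,b\}$ is a block value of both vectors, and monotonicity gives
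\[
Wa\,e^{-\varepsilon}\le f\left(\frac{f(a)}{Z}\right)\le f\left(\frac{f(a)}{f(b)}\right)\le f\left(\frac{f(a)}{Z'}\right)\le Wa\,e^{4\varepsilon}.
\]
Dividing the case $a=1$ by the case $a=b$, and using $f(1)=1$, we obtain $f(1/f(b))=b^{-1}e^{\pm5\varepsilon}$.

The function $g=1/f$ is a non-decreasing map of $[0,1]$ into itself, and we have shown that $g(g(b))=b\,e^{\pm5\varepsilon}$. For such a map, $g(b)$ lies between $b$ and $g(g(b))$. Hence $g(b)=b\,e^{\pm5\varepsilon}$.
\end{proof}

\subsection{Propagation to small probabilities}

Proposition~\ref{prop:rigid} says nothing about arguments smaller than $\delta$. Such arguments do occur in the second negation, as the negations of entries of ordinary size. To study them, put
\[
F(y)=yf(y),\qquad 0<y\le1,
\]
and call a number $h$ a \emph{level} if $h=f(t)$ for some $t\in[0,1]$. The next lemma shows that a large level makes $F$ almost constant on an interval. It also produces a larger level, provided that the value of $F$ there is in a suitable range.

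\begin{lemma}\label{lem:ladder}
There are absolute constants $B>0$ and $\eta_0\in(0,1/400]$ such that the following holds for every level $h$ with $\eta:=\delta+1/h\le\eta_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $F(y)=F(y')\,e^{\pm B\eta}$ for all $y,y'\in I_h:=[8/h,\,400/h]$.
\item If $5/(2n)\le F(8/h)\le9$, then there is a level in $[1.1h,\,50h]$.
\end{enumerate}
\end{lemma}

\begin{proof}
All constants implied by $O(\cdot)$ are absolute, and $\eta_0$ is taken small in terms of them. Proposition~\ref{prop:rigid} gives
\begin{equation}\label{eq:recip}
f(a)=a^{-1}e^{O(\delta)},\qquad 1/200\le a\le1.
\end{equation}
Choose $t\in[0,1]$ with $f(t)=h$. Since $f(1/200)\le201<h$, we have $t<1/200$.

(i) For $a,b\in[1/200,1]$, consider $x=[k\times a,\,k\times b,\,k\times t]$. Outside the third block we have $f(x_j)\le201$, so $Z=(kh/n)e^{O(1/h)}$. By \eqref{eq:recip}, there is an absolute constant $B_1$ such that, for all such $a$ and $b$,
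\[
\frac{f(a)}{Z}=\frac{n}{kha}\,e^{\pm B_1\eta},\qquad
\frac{f(b)}{Z}=\frac{n}{khb}\,e^{\pm B_1\eta}.
\]
Given $y,y'\in I_h$, choose
\[
a=\frac{n}{khy}\,e^{-B_1\eta},\qquad b=\frac{n}{khy'}\,e^{B_1\eta}.
\]
The two fractions lie in $[1/100,7/8]$, so $a,b\in[1/200,1]$. This choice gives $f(a)/Z\ge y$ and $f(b)/Z\le y'$. By monotonicity and \eqref{eq:block},
\[
\frac{f(y)}{f(y')}\ge\frac{f(f(a)/Z)}{f(f(b)/Z)}=\frac ab\,e^{O(\delta)}=\frac{y'}{y}\,e^{O(\eta)}.
\]
Exchanging $y$ and $y'$ gives the reverse bound and proves (i).

(ii) Put $D=F(8/h)$. For $1\le m\le k$, let $m'=n-k-m\ge n/2$, and consider
\[
x=\bigl[k\times\tfrac1{10},\ m'\times t\bigr].
\]
Its last block has $m$ entries, equal to $u=(n-k/10-m't)/m$, and its weight $mu/n$ lies in $[0.97,1]$. Now $Z=(m'h/n)e^{O(1/h)}$, and hence
\[
y:=\frac{f(1/10)}{Z}=\frac{10n}{m'h}\,e^{O(\eta)}\in I_h.
\]
By (i), $f(y)=\frac{Dm'h}{10n}\,e^{O(\eta)}$. Since $u$ is the largest entry of $x$, we have $f(u)/Z\le1$. Therefore $h'=f(f(u)/Z)$ is a level. Applying \eqref{eq:block} to the first and last blocks, we find
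\[
h'=10u\,f(y)\,e^{O(\delta)}=\frac{mu}{n}\,\lambda_m\,h\,e^{O(\eta)},
\qquad\text{where}\quad
\lambda_m=\frac{D(n-k-m)}{m}.
\]
Thus $0.9\lambda_m\le h'/h\le1.1\lambda_m$.

It remains to choose $m$. The hypothesis on $D$ gives $\lambda_1\ge Dn/2\ge5/4$ and $\lambda_k\le5D\le45$. For $m<k$ we have $m'-1\ge2$, so
\[
\frac{\lambda_m}{\lambda_{m+1}}=\frac{m+1}{m}\cdot\frac{m'}{m'-1}\le3.
\]
Hence the largest $m\le k$ with $\lambda_m\ge5/4$ satisfies $\lambda_m\le45$. For this $m$, the level $h'$ lies in $[1.1h,50h]$.
\end{proof}

Since levels are bounded by $f(0)$, part (ii) cannot be applied indefinitely. We shall see that it ceases to apply only when $F$ has fallen from about $1$ to below $5/(2n)$, and by part (i) this fall is slow.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\delta_0\in(0,1/4]$ with the following property. Let $n\ge4$ and $0<\delta\le\delta_0$, and let $\Phi$ be an admissible generator with $\dft(\Neg_\Phi)\le\delta$. Then
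\[
K(\Phi)\ge n^{c/\delta},
\]
and there are $P,Q\in\PD(n)$ of equal mass such that
\[
d(P,Q)\le\tfrac14\,n^{-c/\delta},\qquad d\bigl(\Neg_\Phi(P),\Neg_\Phi(Q)\bigr)\ge\tfrac45.
\]
In particular, $\Lip(\Neg_\Phi)\ge n^{c/\delta}$.
\end{theorem}

\begin{proof}
Let $f$ be the scaled form of the trace of $\Phi$. By \eqref{eq:reduction}, the preceding results apply to $f$, and $K(\Phi)\ge f(0)$. Fix absolute constants $H\ge400$ and then $\delta_0\le1/4$ such that
\[
\delta_0+\frac1H\le\eta_0,\qquad\frac{10B}{H}\le0.01,\qquad B\delta_0\le0.01,\qquad2HA\delta_0\le0.01.
\]
Then Lemma~\ref{lem:ladder} applies to every level $h\ge H$, with $B\eta\le0.02$. By Proposition~\ref{prop:rigid}, $F=e^{\pm0.01}$ on $[1/(2H),1]$. In particular, the level $h_0=f(1/(2H))$ lies in $[H,4H]$.

Given $h_i$, choose a level $h_{i+1}\in[1.1h_i,50h_i]$ if there is one. The process stops at some $h=h_M$, with $M\ge0$, because levels do not exceed $f(0)$. Thus
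\begin{equation}\label{eq:gap}
\text{there is no level in }[1.1h,\,50h].
\end{equation}
Put $y_i=8/h_i$. Then $y_0\in[1/(2H),1]$, and $[y_i,y_{i-1}]\subseteq I_{h_i}$ for $1\le i\le M$. Since $h_i\ge1.1^iH$, Lemma~\ref{lem:ladder}(i) gives
\begin{equation}\label{eq:drift}
|\log F(y_M)|\le0.01+B\sum_{i=1}^M\left(\delta+\frac1{h_i}\right)\le0.02+BM\delta.
\end{equation}

We next check that $F(y_M)\le9$. Insert the geometric mean between each pair of consecutive terms of $y_0>y_1>\cdots>y_M$. The values of $f$ along the resulting sequence are levels. The first is $f(y_0)\le e^{0.01}h_0/8<1.1h$, and by Lemma~\ref{lem:ladder}(i) each is at most $\sqrt{50}\,e^{0.02}<8$ times the previous one. These values can neither enter nor pass over the interval in \eqref{eq:gap}. Hence $f(y_M)<1.1h$, that is, $F(y_M)<8.8$.

Now \eqref{eq:gap} and Lemma~\ref{lem:ladder}(ii) force
\begin{equation}\label{eq:small}
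F(y_M)<\frac5{2n}\le n^{-1/3},
\end{equation}
where the last inequality holds because $n^{2/3}\ge4^{2/3}>5/2$. Comparison with \eqref{eq:drift} gives $BM\delta\ge\frac13\log n-0.02\ge\frac14\log n$. With $c=\log(1.1)/(4B)$, we conclude that
\begin{equation}\label{eq:h}
K(\Phi)\ge f(0)\ge h\ge1.1^MH\ge400\,n^{c/\delta}.
\end{equation}

For the second assertion, let
\[
x=\bigl[k\times\tfrac8h,\ k\times\tfrac{400}h\bigr],\qquad
x'=\bigl[k\times\tfrac{400}h,\ k\times\tfrac8h\bigr].
\]
Then $d(x,x')=392k/(nh)\le98/h\le\frac14n^{-c/\delta}$. By Lemma~\ref{lem:ladder}(i),
\[
f(8/h)\ge50e^{-0.02}f(400/h)\ge49f(400/h),
\]
and on the last block $f$ is at most $f(400/h)$. Hence the first $k$ outcomes have total probability at least $49k/(49k+n-k)\ge49/55$ under $T(x)/n$, and at most $1/50$ under $T(x')/n$. The difference exceeds $4/5$. By \eqref{eq:trace}, the distributions $P=(x/n)\eone$ and $Q=(x'/n)\eone$ have the required properties.
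\end{proof}

Combining the constructions with the two lower bounds, we obtain the result announced in the introduction.

\begin{corollary}\label{cor:main}
For $0<\delta\le1/2$,
\[
K_3(\delta)=\frac{2(1-\delta)}{\delta},\qquad L_3(\delta)\le\frac8\delta.
\]
For $n\ge4$ and $0<\delta\le\delta_0$,
\[
n^{c/\delta}\le K_n(\delta)\le2n^{1/\delta},\qquad n^{c/\delta}\le L_n(\delta)\le n^{2/\delta}.
\]
The same statements hold for real generators acting on $\Delta_n$.
\end{corollary}

\begin{proof}
For $n=3$, use Proposition~\ref{prop:vertex} and Theorem~\ref{thm:three} with $K=2(1-\delta)/\delta\ge2$. For $n\ge4$, use Theorems~\ref{thm:upper} and~\ref{thm:lower}. The constructions are lifts of real generators, and the lower bounds apply to all lifts, which gives the real case.
\end{proof}

\begin{remark}
The proof also limits polynomial generators, such as the families $1-t^\nu$ and $(1-t)^\nu$. Suppose that the trace in Theorem~\ref{thm:lower} is a polynomial of degree $\nu$. By \eqref{eq:small} and \eqref{eq:h}, $f(8/h)\le f(0)/2$, so $\max|f'|\ge hf(0)/16$. Markov's inequality \cite{Borwein1995} states that $\max|f'|\le(2\nu^2/n)\max|f|$ on $[0,n]$. Therefore $\nu^2\ge nh/32$, and $\nu\ge n^{c/(2\delta)}$.
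\end{remark}

\section{Conclusions}

For $n\ge3$, no generated hyperbolic negator is involutive, but generated negators approximate the law of double negation uniformly and to any accuracy. The non-involutivity results of \cite{BMS2026} therefore cannot be improved to a positive lower bound on the defect that depends only on $n$. Such a bound does hold under the majorization property, where the Yager negator is optimal.

In terms of the height $K$, the best bound for three outcomes and $K\ge2$ is exactly $2/(K+2)$, and it comes from the vertices. For four or more outcomes, a stronger obstruction comes from distributions with at least two negligible and two non-negligible entries. It makes both the height and the Lipschitz constant needed for a small defect $\delta$ equal to $n^{\Theta(1/\delta)}$.

Two questions are not settled here. The constants $c$ and $\delta_0$ given by our proof are very small, and we do not know the limit of $\delta\log K_n(\delta)$ as $\delta\to0$ for $n\ge4$, or whether it exists. Also, the proof of Theorem~\ref{thm:lower} tests double negation on distributions of mass $\eone$. If $\Phi^{(1)}(z)$ depends only on $z^{(1)}$, the stratum of mass $1$ serves equally well. We do not know whether a generator that couples the two idempotent components can do better when accuracy is required only on that stratum.

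\end{document}
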